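# Expressive Power of Unrestricted First-Order Logical Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the queries expressible by first-order logical decision trees (FOLDTs) under their original Prolog semantics, with no safety assumption. They are the boolean combinations of safe existential sentences in which *projections* of atoms may be negated. We also give a semantic characterization, and show that a FOLDT has a safe equivalent exactly when its query is in $\Delta_2$. For maximal arity $r\ge2$, unsafe negation yields a strict hierarchy of exactly $r$ levels. Whether a tree can be moved to a lower level is undecidable, and the cost of moving it has no computable bound.

## 1 Introduction

First-order logical decision trees (FOLDTs), introduced by Blockeel and De Raedt [1], are the hypothesis language of the relational learner Tilde. Their tests are run as Prolog goals, so the meaning of a negative literal depends on which of its variables are bound when it is called. For example, take a directed graph with edge relation $E$ and a set $B$ of blue nodes. Consider the tree that has the single test $B(x)\wedge\neg E(x,y)$ and answers `yes` when this test fails. Since $y$ is unbound, the tree expresses

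$$(\forall x)\big(B(x)\rightarrow(\exists y)E(x,y)\big).\qquad(*)$$

A tree is *safe* if it never calls a negative literal with an unbound variable. Gillis and Van den Bussche [6] proved that safe FOLDTs express exactly the boolean combinations of safe existential sentences. They deduced that these queries lie in $\Delta_2$, that is, have both an $\exists^*\forall^*$ and a $\forall^*\exists^*$ definition, and they left unsafe trees for future work. Property $(*)$ shows that the answer must be different there. It holds in a long blue cycle but in none of its proper induced subgraphs, so it has no $\exists^*\forall^*$ definition.

What can an arbitrary FOLDT express, and when can it be made safe? We answer both questions. Define the *width* of a tree as the largest number of bound variables in a negative literal that also has an unbound one. Theorem 1 characterizes the trees of every width, and hence all trees, in three ways. At width zero, the first characterization is the theorem of [6], and the second turns its $\Delta_2$ upper bound into an exact description.

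Theorem 2 shows that each increase in width, up to the limit set by the arities, adds expressive power. It also gives savings in size that exceed every computable function. One relation symbol and two unsafe literals suffice for this.

Several ideas come from earlier work. The proof of Theorem 1 adapts the chain and compactness arguments behind the classical fact that $\Delta_2$ sentences are boolean combinations of existential sentences (see [4]). It also uses standard tools of equality-free logic [2]. Ten Cate, Dalmau, Kolaitis and Wu [3] have an analogue of our invariance condition for positive tests: on finite instances, the boolean combinations of conjunctive queries are the first-order queries closed under homomorphic equivalence.

Theorem 2 uses Tait's idea [10] of making a successor relation total. Gurevich [7], and Chen and Flum [5] for graphs, developed that idea into uncomputable size gaps between first-order and universal sentences. Our difficulty is that quantifier alternation is available only through projections of single atoms, possibly of a single binary relation.

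## 2 Preliminaries

Fix a finite relational vocabulary $\tau$. An *interpretation* $I$ has a nonempty, possibly infinite domain and a relation for each symbol of $\tau$. An element is *active* if it occurs in one of these relations, and $\mathrm{adom}(I)$ is the set of active elements. A *boolean query* $Q$ maps interpretations to $\{\mathtt{yes},\mathtt{no}\}$. It is *domain independent* if $Q(I)=Q(J)$ whenever $I$ and $J$ have the same relations. Expressibility and equivalence refer to all interpretations unless we say otherwise.

An *atom* is a symbol of $\tau$ applied to variables, which need not be distinct. A *literal* is an atom or a negated atom. As in [6], equality may occur in formulas of first-order logic (FOL), but not in literals. Boolean combinations include `true` and `false`.

A *projection* is a formula $(\exists\bar z)A$, where $A$ is an atom and $\bar z$ is a nonempty list of its variables. A *$k$-atom* is an atom, or a projection with at least one and at most $k$ free variables. We use $k$-atoms in three definitions.

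- A *$k$-safe formula* has the form $(\exists\bar x)\gamma$. Here $\bar x$ may be empty, $\gamma$ is a nonempty conjunction of atoms and negated $k$-atoms, and each free variable of $\gamma$ occurs in an unnegated atom of $\gamma$.
- A query is in $\Delta_2[k]$ if it is expressible both as $\exists^*\forall^*\psi$ and as $\forall^*\exists^*\psi'$, where $\psi$ and $\psi'$ are boolean combinations of $k$-atoms and equalities.
- A *$k$-morphism* from $I$ to $J$ is a map $h:\mathrm{adom}(I)\to\mathrm{adom}(J)$ that preserves and reflects $k$-atoms. That is, $I\models P(\bar a)$ iff $J\models P(h\bar a)$, for every $k$-atom $P$ and every tuple $\bar a$ of active elements.

The $0$-atoms are just the atoms, so $\Delta_2[0]=\Delta_2$. The boolean combinations of $0$-safe sentences are the boolean combinations of safe existential sentences of [6].

We need the following standard consequence of compactness.

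**(C)** *Let $\varphi,\psi$ be sentences and $\Gamma$ a set of sentences. If no model of $\varphi$ agrees with a model of $\psi$ on all of $\Gamma$, then some boolean combination of members of $\Gamma$ follows from $\varphi$ and contradicts $\psi$.*

Indeed, each model of $\varphi$ satisfies a finite conjunction of members of $\Gamma$ and their negations that contradicts $\psi$. By a second use of compactness, $\varphi$ implies a finite disjunction of these conjunctions.

## 3 First-Order Logical Decision Trees

A *goal* is a conjunction $L_1\wedge\dots\wedge L_p$ of literals, in a fixed order. Prolog evaluates it in $I$ from left to right, which produces sets of assignments $\Theta_0,\dots,\Theta_p$. The set $\Theta_0$ contains only the empty assignment.

- If $L_i$ is an atom $A$, then $\Theta_i$ consists of all extensions of members of $\Theta_{i-1}$ to the variables of $A$ that make $A$ true.
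- If $L_i$ is $\neg A$, then $\Theta_i$ consists of the members of $\Theta_{i-1}$ that have no such extension.

The goal *succeeds* if $\Theta_p\ne\emptyset$.

A *FOLDT* $T$ is a finite binary tree with goals at its internal nodes and `yes` or `no` at its leaves. Its *size* $|T|$ is its number of symbols. For an internal node $n$, form the goal $G_n$ by concatenating, from the root down, the labels of the ancestors that have $n$ in their left subtree, followed by the label of $n$. To classify $I$, walk down from the root, going left at $n$ if $G_n$ succeeds and right otherwise. The leaf reached gives the answer.

This is the semantics of [1]. The Prolog program given there records each right turn by a negated nullary predicate. Such a literal binds no variables, and it is true when the walk has taken that turn.

### 3.1 Safety and width

Following [6], a variable of a negative literal in $G_n$ is *covered* if it occurs in an earlier positive literal of $G_n$, and *open* otherwise. An occurrence of a literal in $T$ has the same predecessors in all goals $G_n$ that contain it, so this does not depend on $n$.

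An occurrence of a negative literal is *unsafe* if it has an open variable. Its *width* is then its number of distinct covered variables. A tree is *safe* if it has no unsafe literal. The *width* of a tree is the largest width of its unsafe literals, or $0$ if it has none.

*Example 1.* The tree for $(*)$ has width $1$. The goal $\neg B(x)\wedge E(x,y)$ has an unsafe literal of width $0$, and succeeds iff $\neg(\exists x)B(x)\wedge(\exists x,y)E(x,y)$ holds.

If all arities are at most $r$, where $r\geq1$, then every FOLDT has width at most $r-1$.

## 4 The expressive power of FOLDTs

**Theorem 1.** *For every $k\ge0$ and every boolean query $Q$, the following are equivalent.*

1. *$Q$ is expressible by a FOLDT of width at most $k$.*
2. *$Q$ is expressible by a boolean combination of $k$-safe sentences.*
3. *$Q$ is domain independent, is expressible in FOL without equality, and is in $\Delta_2[k]$.*
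4. *$Q$ is expressible in FOL, and $Q(I)=Q(J)$ whenever there are $k$-morphisms from $I$ to $J$ and from $J$ to $I$.*

*For $k=0$, the tree in (1) can be taken to be safe.*

Taking $k=r-1$ characterizes all FOLDTs over a vocabulary with arities at most $r$. In particular, every FOLDT satisfies the first two requirements of (3), and the case $k=0$ gives the following.

**Corollary 1.** *A FOLDT has a safe equivalent if and only if its query is in $\Delta_2$.*

Lemmas 1 and 2 give effective translations between (1) and (2). Lemma 3 proves $(2)\Rightarrow(3)\Rightarrow(4)$, and Lemmas 4 and 5 prove $(4)\Rightarrow(2)$.

**Lemma 1.** *A FOLDT $T$ of width at most $k$ is equivalent to a boolean combination of $k$-safe sentences $(\exists\bar x_1)\gamma_1,\dots,(\exists\bar x_s)\gamma_s$ with $\sum_i|\bar x_i|\le|T|^2$.*

*Proof.* Consider a goal $G_n=L_1\wedge\dots\wedge L_p$. If $L_i$ is an unsafe literal $\neg A$ with open variables $\bar z$, put $L_i^*=\neg(\exists\bar z)A$. Otherwise put $L_i^*=L_i$. Let $V_i$ be the set of variables in the positive literals among $L_1,\dots,L_i$.

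By induction on $i$, directly from the two evaluation rules, $\Theta_i$ is the set of assignments on $V_i$ that satisfy $L_1^*\wedge\dots\wedge L_i^*$. An open variable may be reused later in the goal, but its occurrences in $L_i^*$ are quantified and are unaffected. Thus $G_n$ succeeds iff

$$(\exists V_p)(L_1^*\wedge\dots\wedge L_p^*).$$

A conjunct that comes from an unsafe literal of width $0$ is the negation of a $0$-safe sentence, and can be moved outside the quantifiers. What remains is `true` or a $k$-safe sentence. The outer prefixes of these sentences together have at most $|T|$ variables. There are at most $|T|$ goals $G_n$, and the answer of $T$ is a boolean function of their outcomes. □

**Lemma 2.** *Every boolean combination of $k$-safe sentences is expressible by a FOLDT of width at most $k$, which is safe if $k=0$.*

*Proof.* As in [6], we stack tests with disjoint variables. Let $\varphi_1,\dots,\varphi_s$ be the sentences involved. Rename variables so that no variable is quantified twice, counting the quantifiers inside projections. Turn $\varphi_i$ into a goal $H_i$ by listing its unnegated atoms first and erasing all quantifiers. The open variables of $H_i$ are exactly those that were quantified inside projections. By the proof of Lemma 1, $H_i$ succeeds iff $\varphi_i$ holds.

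Take a complete binary tree with $s$ levels of internal nodes, and label every node of level $i$ with $H_i$. When the walk visits a node $n$ of level $i$, the part of $G_n$ before $H_i$ succeeds and shares no variable with $H_i$. So the walk goes left iff $\varphi_i$ holds. Label the leaves according to the boolean combination. Every unsafe literal comes from a projection with between $1$ and $k$ free variables, which gives both claims about the tree. □

**Lemma 3.** *In Theorem 1, (2) implies (3), and (3) implies (4).*

*Proof.* A $k$-safe sentence has no equality. It is domain independent, since all its quantifiers can be restricted to active elements. It is also existential over $k$-atoms. A boolean combination of such sentences is a positive combination of existential and universal ones, whose quantifiers can be moved to the front in either order. Hence (2) implies (3).

Now assume (3), and let there be $k$-morphisms in both directions between $I$ and $J$. Let $I'$ have the relations of $I$ and the domain $\mathrm{adom}(I)\cup\{*\}$, where $*$ is new. Define $J'$ likewise, and extend both morphisms by $*\mapsto*$. They still preserve and reflect $k$-atoms, because a $k$-atom with an inactive argument is false.

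Choose an infinite cardinal $\kappa$ at least as large as both domains. Let $\hat I$ have domain $\mathrm{dom}(I')\times\kappa$, with an atom holding iff it holds in $I'$ of the first coordinates. Define $\hat J$ likewise. By induction on formulas, a surjection that preserves and reflects atoms does the same for all equality-free formulas. So $k$-atoms are also evaluated on first coordinates. With domain independence, we further get $Q(\hat I)=Q(I)$ and $Q(\hat J)=Q(J)$.

Let $h:I'\to J'$ be the extended morphism, and let $\iota:\mathrm{dom}(\hat I)\to\kappa$ be injective. Then $(a,\alpha)\mapsto(h(a),\iota(a,\alpha))$ is an injection from $\hat I$ to $\hat J$ that preserves and reflects $k$-atoms. There is such an injection in the other direction too. Using them alternately, we obtain a chain

$$C_0\subseteq C_1\subseteq C_2\subseteq\cdots,\qquad C_{2i}\cong\hat I,\quad C_{2i+1}\cong\hat J,$$

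whose inclusions preserve and reflect $k$-atoms. So do the inclusions into the union $C$, since any witnesses for a projection lie in some $C_i$.

Consequently, a $\forall^*\exists^*$ sentence over $k$-atoms and equalities that holds in infinitely many $C_i$ holds in $C$. Both $Q$ and its complement are expressed by such sentences. Therefore $Q(\hat I)=Q(C)=Q(\hat J)$. □

Call a partial map $h$ from $\mathrm{adom}(I)$ to $\mathrm{adom}(J)$ *good* if $I\models\varphi(\bar a)$ implies $J\models\varphi(h\bar a)$, for all $k$-safe $\varphi$ and all tuples $\bar a$, possibly empty, from the domain of $h$. A good map stays good when $I$ or $J$ is replaced by an elementary extension.

**Lemma 4.** *Every good map from $I$ to $J$ extends to a good map, defined on all of $\mathrm{adom}(I)$, into an elementary extension of $J$. Every good map defined on all of $\mathrm{adom}(I)$ is a $k$-morphism.*

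*Proof.* Up to equivalence, $k$-safe formulas are closed under conjunction, existential quantification, and identification of free variables. They hold only of active elements.

Let $h$ be good, and name all elements of $J$ by constants. For $a\in\mathrm{adom}(I)$, let $e_a$ be the name of $h(a)$ if that is defined, and a new constant otherwise. Consider the elementary diagram of $J$ together with all sentences $\varphi(e_{\bar a})$ such that $\varphi$ is $k$-safe and $I\models\varphi(\bar a)$.

Finitely many of the added sentences can be combined into one, $\varphi(e_{\bar a},e_{\bar b})$, where $\bar a$ lies in the domain of $h$ and $\bar b$ lists distinct elements outside it. Goodness gives $J\models(\exists\bar y)\varphi(h\bar a,\bar y)$. So the theory has a model by compactness. Send each $a$ to the value of $e_a$ in this model. That value is active, because $a$ satisfies some atom together with other active elements. This is the required extension.

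For the second claim, every $k$-atom is a $k$-safe formula, and so is preserved. Suppose a negated $k$-atom holds of active elements $\bar a$. For each entry of $\bar a$, conjoin a true atom that contains it, and quantify the additional variables existentially. The result is $k$-safe, so the negated $k$-atom is preserved too. □

**Lemma 5.** *In Theorem 1, (4) implies (2).*

*Proof.* By (C), applied to a sentence expressing $Q$ and its negation, it suffices to show that $Q(I)=Q(J)$ when $I$ and $J$ satisfy the same $k$-safe sentences. In that case the empty maps in both directions are good. Apply Lemma 4 alternately in the two directions, each time extending the previous map in that direction. This builds elementary chains above $I$ and $J$, whose unions $I^*$ and $J^*$ are elementary extensions of all their stages.

An active element of a union is already active at some stage. Hence the unions of the maps are good and are defined on all active elements. They are therefore $k$-morphisms in both directions, and $Q(I)=Q(I^*)=Q(J^*)=Q(J)$. □

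### 4.1 Equality and finite interpretations

Call two active elements *twins* if exchanging one for the other, in one position of a tuple, never changes whether the tuple belongs to a relation. This is the Leibniz congruence of equality-free logic [2], restricted to active elements.

If $\mathrm{adom}(I)\neq\emptyset$, let $I^\circ$ be the quotient of the active part of $I$ by the twin relation. The quotient map preserves and reflects atoms, so $I$ and $I^\circ$ satisfy the same $k$-safe sentences. Choosing representatives shows that $I^\circ$ is isomorphic to an induced substructure of $I$.

**Lemma 6.** *From a boolean combination $\theta$ of existential sentences, with equality allowed, one can compute a safe FOLDT that accepts $I$ iff $\mathrm{adom}(I)\ne\emptyset$ and $I^\circ\models\theta$.*

*Proof.* The statement "$x$ is active" is a finite disjunction of $0$-safe formulas. Two active elements $x,y$ are not twins iff

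$$(\exists\bar u,\bar v)\big(R(\bar u,x,\bar v)\wedge\neg R(\bar u,y,\bar v)\big)$$

holds for some symbol $R$ and position, possibly with $x$ and $y$ interchanged.

Put each existential sentence of $\theta$ in disjunctive normal form, and remove positive equalities by substitution. Require all its variables to be active, and replace each inequality by the disjunction just described. After distribution, this is a disjunction of $0$-safe sentences, or `true`. If $\mathrm{adom}(I)\neq\emptyset$, it holds in $I$ iff the original sentence holds in $I^\circ$. Conjoin the resulting boolean combination with "some element is active", and apply Lemma 2. □

The equivalence of (1) and (2) remains true on finite interpretations, since the translations are correct on each interpretation. For safe trees, condition (3) has a finite counterpart as well.

**Proposition 1.** *Restrict all notions to finite interpretations. Then $Q$ is expressible by a safe FOLDT iff it satisfies condition (3) for $k=0$ and changes its answer only finitely often along every chain $F_0\subseteq F_1\subseteq\cdots$ of induced substructures.*

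*Proof.* An existential sentence changes its truth value at most once along a chain. Together with Theorem 1, this gives necessity.

Conversely, let the $\exists^*\forall^*$ sentences $\varphi$ and $\psi$ express $Q$ and its complement on finite interpretations. Suppose that $I\models\varphi$ and $J\models\psi$, possibly infinite, satisfy the same existential sentences with equality. Then each finite induced substructure of either embeds in the other. There it can be enlarged to a finite model of $\varphi$ or $\psi$, respectively, by adding witnesses for the leading quantifiers. Going back and forth gives a chain on which $Q$ alternates forever, a contradiction.

By (C), some boolean combination $\theta$ of existential sentences therefore expresses $Q$ on finite interpretations. If $I$ is finite and has an active element, condition (3) gives $Q(I)=Q(I^\circ)$, so the tree of Lemma 6 is correct on $I$. If $I$ has no active element, $Q(I)$ depends only on the nullary relations. Lemmas 1 and 2 combine the two cases. □

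## 5 The width hierarchy

If all arities are at most $1$, every FOLDT has a safe equivalent by Theorem 1. The next theorem covers every other vocabulary. We write $\Sigma^0_1$ and $\Sigma^0_2$ for the levels of the arithmetical hierarchy.

**Theorem 2.** *Suppose that $\tau$ has a symbol of arity $r$, and let $0\le\ell<k<r$. Let $\mathcal T$ be the set of FOLDTs over $\tau$ of width $k$ with exactly two unsafe literals.*

1. *Some $T\in\mathcal T$ has no equivalent of width less than $k$, even on finite interpretations.*
2. *Deciding whether $T\in\mathcal T$ has an equivalent of width at most $\ell$ is $\Sigma^0_1$-complete. For equivalence on finite interpretations, it is $\Sigma^0_2$-complete.*
3. *For every computable $f$, some $T\in\mathcal T$ has a safe equivalent, although every FOLDT of width less than $k$ that agrees with $T$ on finite interpretations has size greater than $f(|T|)$.*

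We construct a tree from a counter machine, and analyze it in Lemmas 7, 8 and 9.

A *machine* $M$ has two counters, initially zero, and finitely many states, among them an initial state $q_0$ and a halting state $q_h$. For each other state than $q_h$ and each outcome of the two zero tests, one instruction gives the next state and changes each counter by $-1$, $0$ or $1$. A zero counter is never decremented. Some states, including $q_h$, are *flagged*.

A number $n$ is *admissible* if the run lasts at least $n$ steps and is in a flagged state at time $n$. We call $\infty$ admissible if the run is infinite.

These machines simulate Turing machines [8], so their halting problem is $\Sigma^0_1$-complete. Whether only finitely many numbers are admissible is $\Sigma^0_2$-hard. Indeed, finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [9], and a machine can enumerate such a set and visit a flagged state once for each new element.

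**The construction.** Let $R$ have arity $r$. We use $R$ to encode a directed graph whose elements carry *colours*. The colours are $\mathit{Last}$, $\mathit{First}$, the states of $M$, and five *sorts*: the *forward* sorts $X_0,X_1,X_2$ and the *backward* sorts $Y_0,Y_1$. Number the colours $1,\dots,m$, giving $\mathit{Last}$ the number $1$ and adding unused colours so that $m\ge k$.

With variables $\bar c=c_0,\dots,c_m$, define

$$\begin{aligned}
D(u,v)&:=R(u,v,u,\dots,u),\\
E(u,v)&:=R(u,v,c_1,\dots,c_{k-1},u,\dots,u),\\
\mu(\bar c)&:=\textstyle\bigwedge_{i\le j}D(c_i,c_j)\wedge\bigwedge_{i>j}\neg D(c_i,c_j),\\
C(v)&:=\neg D(v,v)\wedge\big(D(c_i,v)\vee D(v,c_i)\big)\quad\text{for the colour $C$ numbered $i$.}
\end{aligned}$$

The trailing copies of $u$ fill the remaining positions, if there are any. For $k=1$, the atoms $D$ and $E$ coincide. The successor formula $N_S(u,v)$ of a sort $S$ is $S(u)\wedge E(u,v)$ if $S$ is forward, and $S(u)\wedge E(v,u)$ if $S$ is backward.

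The two directions are the point of the construction. A projection can demand an outgoing or an incoming edge, but cannot say what kind of element is at its other end. All $E$-edges that store data will therefore run from backward to forward elements. Then a forward element has an outgoing edge only if it has a successor, and a backward element has an incoming edge only if it has a successor.

Sort $Y_1$ represents time, and $X_1,X_2$ represent counter values. Sorts $X_0$ and $Y_0$ serve to make all sorts equally large. Call $Y_i$ and $X_j$ *linked* if $i=0$ or $j=0$; the links connect all five sorts. Let $\psi(\bar c)$ be the conjunction of the following conditions, with all variables other than $\bar c$ universally quantified.

**(A1)** At most $m+2$ elements have no sort. Each $v$ of a forward sort satisfies $D(c_0,v)$, and each $v$ of a backward sort satisfies $D(v,c_0)$.

**(A2)** For each sort $S$,
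$$N_S(u,v)\to S(v)\wedge\neg\mathit{First}(v),\qquad N_S(u,v)\wedge N_S(u',v)\to u=u'.$$

**(A3)** For each linked pair $Y,X$, let $y$ range over sort $Y$ and $x$ over sort $X$.

- If $\mathit{First}(y)$ or $\mathit{Last}(x)$, then $E(y,x)$.
- At most one $x$ *drops at* each $y$. This means that $E(y,x)$ holds, and either $\mathit{Last}(y)$ holds or some $y'$ satisfies $N_Y(y,y')\wedge\neg E(y',x)$.
- At most one $y$ *rises at* each $x$. This means that $E(y,x)$ holds, and either $\mathit{First}(x)$ holds or some $x'$ satisfies $N_X(x',x)\wedge\neg E(y,x')$.

**(A4)** Each $\mathit{First}$ element $t$ of sort $Y_1$ has colour $q_0$, and satisfies $E(t,x)$ for all $\mathit{First}$ elements $x$ of sort $X_1$ or $X_2$. For each instruction, leading from $q$ to $q'$,

$$q(t)\wedge N_{Y_1}(t,t')\wedge\bigwedge_{i=1,2}\big(X_i(x_i)\wedge E(t,x_i)\wedge\mathit{test}_i\wedge\mathit{step}_i\big)\ \to\ q'(t')\wedge E(t',x_1')\wedge E(t',x_2').$$

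Here $\mathit{test}_i$ is $\mathit{First}(x_i)$ if the instruction requires counter $i$ to be zero, and $\neg\mathit{First}(x_i)$ otherwise. The formula $\mathit{step}_i$ is $N_{X_i}(x_i',x_i)$, $x_i'=x_i$ or $N_{X_i}(x_i,x_i')$, for the change $-1$, $0$ or $1$ respectively.

**(A5)** Each element of sort $Y_1$ with colour $q_h$ is $\mathit{Last}$. No $\mathit{Last}$ element of sort $Y_1$ has the colour of an unflagged state.

The existential quantifiers in (A3) occur only in premises, so $\psi$ is equivalent to a universal formula. Thus Lemma 6 applies to

$$\theta_M:=(\exists\bar c)\Big(\mu\wedge\bigwedge_{S}(\exists u)\big(S(u)\wedge\mathit{First}(u)\big)\Big)\wedge(\forall\bar c)(\mu\to\psi),$$

where $S$ ranges over the sorts. Missing successors are detected by the two goals

$$\begin{aligned}
H_1&:=\mu\wedge D(c_0,x)\wedge\neg D(x,x)\wedge\neg D(c_1,x)\wedge\neg E(x,y),\\
H_2&:=\mu\wedge D(y,c_0)\wedge\neg D(y,y)\wedge\neg D(y,c_1)\wedge\neg E(x,y).
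\end{aligned}$$

In each goal only the final literal is unsafe, and it has width $k$. Let $\eta_1,\eta_2$ be the $k$-safe sentences that express their success.

The tree $T_M$ tests $H_1$ and answers `no` on success. On failure it tests $H_2$, and again answers `no` on success. If both fail, it continues with the safe tree for $\theta_M$. Since only right turns lead on, the three parts do not affect each other's goals. Hence $T_M\in\mathcal T$, and $T_M$ accepts $I$ iff $\mathrm{adom}(I)\ne\emptyset$ and $I^\circ$ satisfies

$$\chi_M:=\theta_M\wedge\neg\eta_1\wedge\neg\eta_2.$$

**Lemma 7.** *If $K\models\chi_M$, then either $K$ is infinite and $\infty$ is admissible, or $K$ has at most $5(n+1)+m+2$ elements for some finite admissible $n$.*

*Proof.* Fix $\bar c$ and a $\mathit{First}$ element of each sort, as provided by $\theta_M$. By (A1), $\neg\eta_1$ and $\neg\eta_2$, each element of sort $S$ that is not $\mathit{Last}$ has an $N_S$-successor. Starting from the chosen element, follow successors until a $\mathit{Last}$ element is reached, or forever. Call this sequence the *ray* of $S$, and number its elements from $0$. By (A2), they are distinct, they have sort $S$, and only element $0$ is $\mathit{First}$.

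Let $Y,X$ be linked. Suppose the ray of $Y$ is finite, with $p$ elements. Every $x$ of sort $X$ receives an edge from the start of that ray, and drops at the last element of the ray from which it receives an edge. By (A3), sort $X$ has at most $p$ elements. Suppose instead that the ray of $X$ is finite, with $p$ elements. Every $y$ of sort $Y$ has an edge to its end, and rises at the first element of the ray to which it has an edge. So sort $Y$ has at most $p$ elements.

If all rays are infinite, put $n=\infty$. Otherwise let a shortest ray have $n+1$ elements. Propagating the bounds along the links shows that every ray, and then every sort, has exactly $n+1$ elements. Condition (A1) now gives the bound on the size of $K$.

It remains to show that $n$ is admissible. We claim that, for each finite $t\le n$:

- the run lasts at least $t$ steps;
- element $t$ of the ray of $Y_1$ has the colour of the state at time $t$;
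- for $i=1,2$, this element has an edge to the element of the ray of $X_i$ numbered by the value of counter $i$ at time $t$.

For $t=0$ this is part of (A4). Suppose it holds for some $t<n$. Element $t$ is not $\mathit{Last}$, so by (A5) the machine has not halted. The next counter values are at most $t+1\le n$, so the corresponding ray elements exist. The rule of (A4) for the instruction executed proves the claim for $t+1$.

If $n=\infty$, the run is therefore infinite. If $n$ is finite, the state at time $n$ is flagged by (A5). □

For each admissible $n$ we now define an interpretation $K_n$. Its elements are *markers* $d_0,\dots,d_m$, one element $g$, and *nodes* $(S,i)$ for all sorts $S$ and finite $0\le i\le n$. The intended colours of $(S,i)$ are $S$, together with $\mathit{First}$ if $i=0$, $\mathit{Last}$ if $i=n$, and the state at time $i$ if $S=Y_1$. All relations other than $R$ are empty. With $\bar c$ read as $\bar d$, the relation $R$ consists of the following tuples.

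**(a)** Those of $D(d_i,d_j)$ for $i\le j$. Also, whenever $i$ is $0$ or the number of an intended colour of a node $v$, that of $D(d_i,v)$ if $v$ is forward and that of $D(v,d_i)$ if $v$ is backward.

**(b)** Those of the following edges between nodes:

- $E((X,i),(X,i+1))$ for forward $X$, and $E((Y,i+1),(Y,i))$ for backward $Y$;
- $E((Y,i),(X,j))$ for linked $Y,X$ and $i\le j$;
- $E((Y_1,t),(X_i,a))$ for $i=1,2$, where $a$ is the value of counter $i$ at time $t$.

**(c)** All tuples that contain $g$ and at most $k-1$ distinct other elements.

The tuples in (c) will make all projections with fewer than $k$ free variables uninformative.

**Lemma 8.** *The tree $T_M$ accepts $K_n$. In $K_n$, only $\bar d$ satisfies $\mu$. For these parameters the colours are the intended ones, and $N_S$ consists of the pairs $((S,i),(S,i+1))$.*

*Proof.* The elements satisfying $D(v,v)$ are the markers and $g$. For $v\ne g$, the atoms $D(g,v)$ and $D(v,g)$ are both true if $k\ge2$ and both false if $k=1$. So $g$ cannot occur in a tuple satisfying $\mu$. Such a tuple must list the markers in increasing order, and hence is $\bar d$. By (a), the colours are as intended, and the markers and $g$ have none.

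Suppose that $E(u,v)$ holds, where $u$ is a forward node, or $v$ is a backward node, or both are nodes. Its tuple contains a node and $d_1,\dots,d_{k-1}$, so it is not of type (c). A tuple of type (a) never has a forward node first, a backward node second, or nodes in both of these positions. So the edge is listed in (b). This gives the claim about $N_S$, and shows that the edges between nodes are exactly the listed ones.

Conditions (A1), (A2), $\neg\eta_1$, $\neg\eta_2$ and the existential part of $\theta_M$ follow. The first clause of (A3) holds by (b). For the other two, $(X,j)$ drops at $(Y,i)$ iff $i=j$, and $(Y,i)$ rises at $(X,j)$ iff $i=j$. Condition (A4) holds because the state colours and the edges from $Y_1$ to $X_1,X_2$ record exactly the run. Condition (A5) holds because $n$ is admissible. Thus $K_n\models\chi_M$.

All elements are active, and no two are twins. A marker has no twin, since $\bar d$ is the only solution of $\mu$. The atom $D(v,v)$ separates $g$ from the nodes. Colours separate nodes of different sorts, and $N_S(\cdot,(S,i+1))$ separates $(S,i)$ from $(S,j)$ for $i<j$. So $K_n^\circ\cong K_n$, and $T_M$ accepts $K_n$. □

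**Lemma 9.** *Let $n$ be admissible. If a FOLDT $T'$ of width less than $k$ agrees with $T_M$ on $K_n$ and on all finite interpretations, then $n\le|T'|^2$. In particular, $n$ is finite.*

*Proof.* Write $T'$ as a boolean combination of $(k-1)$-safe sentences, as in Lemma 1. For each of these sentences that holds in $K_n$, choose witnesses for its outer quantifiers. Let $J$ be the substructure induced by these witnesses and $g$. It has at most $|T'|^2+1$ elements.

A projection of an $R$-atom with at most $k-1$ free variables is true under every assignment, both in $J$ and in $K_n$: give all its quantified variables the value $g$ and use (c). Projections of other atoms are false in both. So $(k-1)$-atoms have the same truth values in $J$ as in $K_n$. Each of the sentences above that holds in $J$ therefore holds in $K_n$, and the converse follows from the choice of witnesses.

Since $T'$ accepts $K_n$, it accepts $J$. As $J$ is finite, $T_M$ accepts it too. Hence some induced substructure $J_0\cong J^\circ$ of $J$ satisfies $\chi_M$.

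The formula $\mu$, the colours and $N_{Y_1}$ are quantifier-free, so they have the same meaning in $J_0$ as in $K_n$. By Lemma 8, the ray of $Y_1$ in $J_0$ must be $(Y_1,0),(Y_1,1),\dots$. It is finite, so it ends in a $\mathit{Last}$ node. Thus $n$ is finite, and $J_0$ has at least $n+1$ elements. □

*Proof of Theorem 2.* Suppose that only finitely many numbers are admissible. By Lemma 7, $\chi_M$ has finitely many finite models up to isomorphism. Being isomorphic to a given finite interpretation is expressible by the conjunction of an existential and a universal sentence. So Lemma 6 gives a safe tree that accepts exactly those $I$ for which $I^\circ$ is a finite model of $\chi_M$. This tree agrees with $T_M$ on finite interpretations. If $M$ halts, $\chi_M$ has no infinite model, and the two trees agree everywhere.

Lemma 9 gives the converses. For every $\ell<k$ we conclude:

- $T_M$ has an equivalent of width at most $\ell$ iff $M$ halts;
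- $T_M$ has such an equivalent on finite interpretations iff only finitely many numbers are admissible.

A machine that visits a flagged state infinitely often proves part 1. Since $T_M$ is computable from $M$, we also obtain both lower bounds of part 2. For the upper bounds, quantify existentially over the second tree and translate both trees into FOL. Equivalence of FOL sentences is recursively enumerable, and so is inequivalence on finite interpretations.

Finally, suppose that part 3 fails for some computable $f$. If $M$ halts at time $n$, then $T_M$ has a safe equivalent. So some tree of width less than $k$ and size at most $f(|T_M|)$ agrees with $T_M$ on finite interpretations. Since $n$ is admissible and $K_n$ is finite, Lemma 9 gives $n\le f(|T_M|)^2$. This bound would decide the halting problem. □

## 6 Discussion

A $k$-safe sentence is equivalent to an $\exists^*\forall^*$ sentence, so every FOLDT expresses a boolean combination of such sentences. By Corollary 1, every query that requires unsafe negation lies outside $\Delta_2$. Inside $\Delta_2$ its only benefit is brevity, and by Theorem 2 that benefit has no computable bound.

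Two queries shown in [6] to be beyond safe trees are that some blue node points to every red node, and that every blue node points to some red node. Both are beyond all FOLDTs. In a coloured graph with a loop at every node, each projection with a free variable is true. Along a chain of such graphs, a $k$-safe sentence therefore changes its value at most once, and a FOLDT only finitely often. But the first query alternates forever if we add in turn a red node with only its loop and a blue node pointing to all red nodes. The second does so if we add in turn a blue node with only its loop and a red node to which all blue nodes point.

Conditions (3) and (4) of Theorem 1 concern all interpretations, finite and infinite. On finite interpretations we have the syntactic characterization at every width, and Proposition 1 for safe trees. We leave open a counterpart of that proposition for positive width. We also do not know whether Theorem 2 holds over a single binary relation with one unsafe literal instead of two.
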